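# Compression Error Acts as Label Noise: Optimal Private Federated Fine-Tuning of a Gaussian Layer with Heterogeneous Compressed Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that cannot host a foundation model are often sent a low-rank copy of it. We ask what this costs the server, and whether any other download of the same size would do better. We study regression on a Gaussian readout of a network's output, with record-level private clients, any number of rounds, and unrestricted local computation and uploads. For an arbitrary network, we show that a client can supply much information only if its program, data and messages determine a short list of predictions that contains an accurate one with non-negligible probability. For a single wide layer with Gaussian activations, we determine the minimax fine-tuning error for heterogeneous dataset sizes, privacy levels and download budgets. Compression causes no error floor: it adds the distortion of the layer, at each client's bit budget, to that client's label noise. One round with quantized SVD clients attains the rate. The bounds match up to constant factors in the error and the budgets under three conditions. Clients have no more records than the layer has parameters. Budgets exceed the record counts and the width by logarithmic factors. Finally, either the fine-tuning shift is at most the noise level or all budgets are below a fixed fraction of the parameter count.

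## I. Introduction

Foundation models are increasingly adapted on data held by institutions that can neither release their records nor run the model. A common response is to give each institution a smaller model derived from the server's [1]–[4]. FedSLM, by Zhu et al. [1], sends truncated singular value decompositions (SVDs) at several ranks and transfers what the clients learn back to the full model. Its error bound contains the residual $\delta_r=(\sum_{l>r}\lambda_l^2)^{1/2}$ of each rank-$r$ truncation, and this term does not shrink as clients are added.

The question behind that bound is how much the server must lose because its clients hold less than the whole model. Existing theory leaves it open for three reasons.

Analyses of sub-model training fix the client's computation, usually a gradient at a compressed point [5], [6]. They cannot exclude a better encoding of the model or a better use of it.

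Lower bounds for private estimation allow arbitrary client computations, but do not measure the size of the model that the server sends [7]–[10].

Lower bounds on total communication cannot exceed the length of the client's data, since uploading the data is always an option. A record seen by an $m\times d$ layer has about $m+d$ numbers, whereas the layer has $N=md$.

We charge client $i$ for the $B_i$ bits it downloads and require its replies to be private. Suppose it has $n_i$ records and privacy level $\varepsilon_i$. Let $\sigma$ be the label noise, $b$ the size of the fine-tuning shift, and $\mathsf d(B)$ the distortion of the layer at $B$ bits, an explicit function of its singular values. For a Gaussian layer, under the conditions of Theorem 3, the minimax squared error is

$$
\mathcal E(B_1,\dots,B_K)=\min\Bigg\{b^2,\ \ N^2\Big/\sum_{i=1}^K\frac{n_i^2\varepsilon_i^2}{\sigma^2+b^2+\mathsf d(B_i)^2}\Bigg\},\tag{1}
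$$

up to constant factors in the error and in the budgets. The compression error appears beside the noise variance and nowhere else.

Our contributions are as follows.

- **List extraction for any network.** Under a Gaussian readout, every private client defines a list of candidate network outputs for each input. The client's Fisher information is bounded in terms of the accuracy of this list. The list size does not depend on the output dimension (Theorem 1).
- **Limits of any download.** Consider a wide, randomly rotated output layer on an arbitrary backbone. If every compression of rank about $4B/m$ leaves an error $s$ on almost all inputs, then a private client with $B$ downloaded bits and few records faces effective noise of order at least $s$ (Theorem 2).
- **The minimax rate.** We prove (1) for a Gaussian layer, against fully interactive protocols, and attain it in one round (Theorem 3). For power-law spectra, the residual $\delta_r$ of [1] moves from the bias into the variance, and no protocol can remove it from there (Corollary 2).

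## II. Background and Related Work

We group earlier work by the resource that it restricts.

### A. Restricted Client Models

HeteroFL [2] trains sub-networks of different widths. Offsite tuning [3] and FedProxy [4] send a compressed stand-in, partly to protect the server's model. Khaled and Richtárik [5] analyze gradient descent with compressed iterates. Shulgin and Richtárik [6] identify settings in which sub-network training converges only to a neighborhood of the optimum. These works, like [1], concern particular algorithms. Our lower bounds allow every function of the download and the local data.

### B. Restricted Privacy Loss

Minimax rates are known in the local model [7], [8], the central model [9], and federations with heterogeneous privacy levels [10]. The factor $n_i^2\varepsilon_i^2$ in (1) comes from this literature, as does the route through Fisher information and the van Trees inequality. The dependence on $B_i$ is what we add.

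### C. Restricted Communication

Dagan and Feldman [11] prove exponential lower bounds for non-interactive local protocols. A $B$-bit download can be guessed at a cost of $2^B$ in sample size, but this reduction is uninformative once $B$ exceeds the logarithm of their bound. Acharya et al. [12] bound the communication needed to learn linear models. Hadar et al. [13] determine the two-way cost of estimating a correlation. Our bounds apply to downloads of order $md$ even when a client has one record. We know of no earlier minimax rate that depends on the download through the distortion of the model.

### D. Ideas Used Here

Our server looks for the full model under which the clients would have sent what they did send. This is indirect inference [14]. Yamamoto and Wainwright [15] avoid inheriting a teacher's bias in a related way, by using the teacher to estimate residuals. Our quantizer combines stochastic rounding [16] with reverse water-filling [17].

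Bounding a list by near-orthogonality goes back to Goldreich and Levin [18]. Smoothing by random hyperplanes was used for communication lower bounds by Klartag and Regev [19]. Our change of measure is a max-information argument [20].

## III. Proposed Method

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. We write $\log^+=\max(\log,0)$. For a matrix $A$, $\delta_r(A)$ is its Frobenius distance to the matrices of rank at most $r$.

**Table I. Key notation.**

| Symbol | Description |
|---|---|
| $W_0,\ W^*\in\mathbb R^{m\times d}$ | Pre-trained and target layer; $N=md$ |
| $\lambda_l,\ \delta_r$ | Singular values of $W_0$; $\delta_r=\delta_r(W_0)$ |
| $\sigma,\ b$ | Label noise; bound on $\lVert W^*-W_0\rVert_F$ |
| $n_i,\ \varepsilon_i,\ B_i$ | Records, privacy level and download of client $i$ |
| $\kappa_i$ | View of client $i$: its dataset and its conversation |

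### A. Problem Formulation

There are $K$ clients. Client $i$ holds a dataset $D_i$ of $n_i$ records. All records $z=(v,u,y)$ are independent and satisfy

$$
y=\langle u,\Phi_\theta(v)\rangle+\sigma\xi,\qquad u\sim\mathcal N(0,I_m),\quad \xi\sim\mathcal N(0,1),\tag{2}
$$

with $v,u,\xi$ independent and $\sigma>0$. Here $\Phi_\theta$ is a network with $m$ outputs, and $u$ is the *readout*. For example, $y$ may be a rating of a candidate with embedding $u$ in context $v$.

A *layer* is the case $\Phi_W(v)=Wv$. A *Gaussian layer* also has $v\sim\mathcal N(0,I_d)$, and we then assume $d\le m$, since transposition exchanges $u$ and $v$. The first-order effect of an interior layer on a scalar output has the same form $u^\top Wv$. Independence of $u$ and $v$ is then the Kronecker-factored approximation [21], which also appears in the appendix of [1]. Known nonsingular covariances can be removed by whitening.

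A protocol has finitely many rounds. In round $t$ the server sends client $i$ a string of $B_{i,t}$ bits, which may depend on everything the server knows. The lengths are fixed in advance, may be zero, and satisfy $\sum_tB_{i,t}\le B_i$. The client replies with an arbitrary randomized function of its dataset and its own conversation so far. Replies have no length limit, and public coins are free.

***Threat Model.*** Client $i$ satisfies $(\varepsilon_i^2/2)$-zero-concentrated differential privacy [22], with $0<\varepsilon_i\le1$. That is, fix the public coins, any strategy of the server, and two datasets that differ in one record. The two laws of the conversation then have Rényi divergence at most $\alpha\varepsilon_i^2/2$ at every order $\alpha>1$. Pure $\varepsilon_i$-differential privacy implies this condition [22], and $n_i=1$ is the local model. Without some such restriction, clients could upload their records and would need no download.

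For a Gaussian layer, the singular values $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_1>0$, are public, as are $\sigma$, $b$ and all $n_i,\varepsilon_i,B_i$. Only the server is given $W_0$. The minimax error is

$$
\mathcal R^*=\inf_{\text{protocols}}\ \sup_{W_0,W^*}\ \mathbb E\|\widehat W-W^*\|_F^2 .
$$

The supremum is over $W_0$ with these singular values and $\|W^*-W_0\|_F\le b$. The error $\|\widehat W-W^*\|_F^2$ equals the excess squared prediction loss.

### B. Quantized Low-Rank Model Derivation

Define

$$
\mathsf B(\delta)=m\sum_{l=0}^{d-1}\log_2^+\frac{\delta_l}{\delta}.\tag{3}
$$

This function decreases continuously from $\infty$ to $0$ on $(0,\delta_0]$. Let $\mathsf d(B)$ be its inverse on that interval.

Given $\delta>0$, let $r$ be the least integer with $\delta_r\le2\delta$. The server keeps the leading $r$ pairs of singular vectors. It rounds the $l$-th pair to accuracy $\min\{1,\delta/(\sqrt r\lambda_l)\}$. Lemma 5 shows that this takes at most $20\,\mathsf B(\delta)$ bits and yields $\widetilde W$ with $\|\widetilde W-W_0\|_F\le4\delta$.

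### C. Private Aggregation and Artifact Removal

Let $[\cdot]_a$ denote entrywise clipping to $[-a,a]$. Set

$$
a=40,\qquad \tau_i=\sigma+b+\mathsf d(B_i/20),\qquad k_i=\lceil n_i\varepsilon_i^2\rceil .
$$

For the compressed model $\widetilde W_i$ of client $i$, define

$$
G_i(z)=[\,y-u^\top\widetilde W_iv\,]_{a\tau_i}\,[u]_a[v]_a^\top,\qquad M_i(W)=\mathbb E_W\,G_i(z).
$$

The server can evaluate $M_i$, because it knows $\widetilde W_i$, $\sigma$ and the input law. The matrix $M_i(W_0)$ is the signal that compression alone would produce.

**Algorithm 1** (for a Gaussian layer with $n_i\le N$).

1. *Compression.* Send client $i$ the model $\widetilde W_i$ built with $\delta=\mathsf d(B_i/20)$.
2. *Local statistic.* Public coins select $k_i$ of the $N$ entries uniformly, independently across clients. Let $\Pi_i$ be the projection onto these entries. The client averages $\Pi_iG_i(z)$ over its records. It adds independent Gaussian noise of standard deviation $2a^3\tau_i\sqrt{k_i}/(n_i\varepsilon_i)$ to each selected entry and uploads the result $Z_i$.
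3. *Aggregation.* Form $\widehat M_i=M_i(W_0)+\frac N{k_i}\big(Z_i-\Pi_iM_i(W_0)\big)$. Take weights $w_i\propto n_i^2\varepsilon_i^2/\tau_i^2$ that sum to one.
4. *Artifact removal.* Output the fixed point of $W\mapsto\mathrm{Proj}\big(W+\sum_iw_i(\widehat M_i-M_i(W))\big)$. Here $\mathrm{Proj}$ projects onto the Frobenius ball of radius $b$ around $W_0$.

The last map is a contraction (Appendix A-E). Besides its records, a client stores only its quantized factors and $k_i\le n_i$ running sums.

## IV. Theoretical Analysis

We first bound a client's information by the accuracy of a list that the client can form. We then show that a short download cannot produce an accurate list. Together these give the minimax rate. All proofs are in Appendix A.

### A. List Extraction

**Assumption 1.** At the parameter $\theta$ under consideration, $\|\Phi_\theta(v)\|\le R(v)$ for a known function $R(v)\ge\sigma$. The Jacobian $J(v)=\partial_\theta\Phi_\theta(v)$ exists and satisfies $\mathbb E\,J(v)^\top J(v)\preceq I$.

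The second condition fixes the scale of the parameters. The score of a record is

$$
\psi(z)=\sigma^{-2}\big(y-\langle u,\Phi_\theta(v)\rangle\big)J(v)^\top u .
$$

Let $\pi$ be the whole transcript, including the public coins and the server's coins. The *information supplied by client $i$* is

$$
\mathcal J_i=\mathbb E\,\Big\|\mathbb E\Big[\sum_{z\in D_i}\psi(z)\,\Big|\,\pi\Big]\Big\|^2 .
$$

Lemma 4 shows that $\sum_i\mathcal J_i$ is the mean square of the score of $\pi$, that is, the trace of its Fisher information.

**Theorem 1 (List extraction).** *Consider model (2) with any input law and any network satisfying Assumption 1. For each private client $i$, there is a rule that maps its view $\kappa_i$ and an input $v$ to a list $\mathcal L_{\kappa_i}(v)\subset\mathbb R^m$ with*

$$
|\mathcal L_{\kappa_i}(v)|\le n_i\,2^{4\log_2^2(2R(v)/\sigma)} .
$$

*The rule depends only on the client's program, the public coins, $\sigma$ and $R(\cdot)$. For every $\delta\ge\sigma$,*

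$$
\mathcal J_i\le Cn_i^2\varepsilon_i^2\left(\frac1{\delta^2}+\frac{\sqrt{p_i(\delta)}}{\sigma^2}\right),\qquad p_i(\delta)=\mathbb P\big\{\operatorname{dist}(\Phi_\theta(v),\mathcal L_{\kappa_i}(v))\le\delta\big\},\tag{4}
$$

*where $v$ is a fresh input.*

A net of all possible outputs would need about $(R/\sigma)^m$ points. The list has a size independent of $m$. Taking $\delta=\sigma$ in (4) recovers the usual bound $Cn_i^2\varepsilon_i^2/\sigma^2$. A client that comes near this bound must know a good deal about the network.

**Corollary 1.** *In the setting of Theorem 1, if $\mathcal J_i\ge\gamma n_i^2\varepsilon_i^2/\sigma^2$ for some $\gamma\in(0,1]$, then $p_i(C\sigma/\sqrt\gamma)\ge c\gamma^2$.*

This limits what a stand-in model can hide while remaining useful for training. The statement is information-theoretic: we do not claim that the list can be computed efficiently.

### B. Limits of Any Download

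Now let $v$ be the feature vector of an arbitrary public backbone, followed by a layer $W=UA$. The matrix $A\in\mathbb R^{m\times d}$ is fixed, and $U$ is Haar distributed on the orthogonal group $O(m)$. The server's strategy may depend on $U$ in any way. The clients' programs may depend on $A$ but not on $U$.

**Theorem 2 (Limits of any download).** *Let $v$ have any law with $\mathbb E\,vv^\top\preceq I$. Let $R\ge\max(\sigma,\|A\|_F)$, and put $L=\log_2(NR/\sigma)$ and $\eta=(\sigma/R)^4$. Assume $m\ge\max(2,300L^2)$ and $n_i\le N$.*

*Let $\delta\in[\sigma,R]$, let $1\le k\le\lceil m/2\rceil$, and let $s_0,\dots,s_{k-1}\ge2\delta$ satisfy*

$$
\mathbb P\{\operatorname{dist}(Av,S)<s_l\}\le\eta\quad\text{for every subspace }S\subset\mathbb R^m\text{ with }\dim S\le l.\tag{5}
$$

*If*

$$
B_i+2n_iL\le\frac m4\sum_{l=0}^{k-1}\log_2\frac{s_l}{2\delta},\tag{6}
$$

*then the information about $W$ at $W=UA$ satisfies $\mathbb E_U\,\mathcal J_i\le Cn_i^2\varepsilon_i^2/\delta^2$.*

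For example, suppose that every subspace of dimension below $k$ leaves a residual of at least $s\in[4\sigma,R]$ with probability $1-\eta$. Take $s_l=s$ and $\delta=s/4$. A client with $B_i+2n_iL\le mk/4$ then supplies information at most $Cn_i^2\varepsilon_i^2/s^2$, however the layer was encoded. The term $n_iL$ accounts for what the client can learn about the layer from its own labels.

### C. The Minimax Rate

For a Gaussian layer, put

$$
R=\delta_0+b+\sigma,\qquad L=\log_2(NR/\sigma),\qquad B_i^+=B_i+n_iL+mL^2 .
$$

**Theorem 3 (Minimax rate).** *Consider a Gaussian layer with $n_i\le N$ for all $i$, and let $\mathcal E$ be as in (1).*

**(a)** *Algorithm 1 meets the privacy and download constraints, and its mean squared error is at most $C\,\mathcal E(B_1/20,\dots,B_K/20)$.*

**(b)** *Suppose that $m\ge300L^2$, and that either $b\le\sigma$ or $B_i^+\le N/64$ for all $i$. Then*

$$
\mathcal R^*\ge c\,\mathcal E(32B_1^+,\dots,32B_K^+).
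$$

When $B_i\ge n_iL+mL^2$, the two bounds differ only by absolute constant factors in the error and the budgets. In that sense, interaction, longer uploads and other encodings of the layer bring no gain over one round with quantized SVDs. For power-law spectra, the constants in the budgets can be absorbed too.

**Corollary 2 (Power-law spectra).** *Consider a Gaussian layer with $\lambda_l=l^{-\alpha}$, $\alpha>1/2$, and $m\ge300L^2$. Let $B_i=mr_i$ for integers $r_i\le d/256$, and assume $B_i\ge n_iL+mL^2$. Then, up to factors depending only on $\alpha$,*

$$
\mathcal R^*\asymp\min\Bigg\{b^2,\ \ N^2\Big/\sum_{i=1}^K\frac{n_i^2\varepsilon_i^2}{\sigma^2+b^2+\delta_{r_i}^2}\Bigg\}.
$$

The error tends to zero as clients are added, even if every client has a small rank. To keep the error fixed below $b^2$, compression multiplies the required number of identical clients by a factor of order $1+\delta_r^2/(\sigma^2+b^2)$. This factor can be arbitrarily large, and every private protocol pays it. The weights that attain the rate depend on each client's distortion as well as on its dataset size.

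## V. Conclusion and Future Work

For private fine-tuning of a Gaussian layer, in the range covered by Theorem 3, the cost of a compressed client is that its distortion is added to the label noise. The lower bound rests on a fact that holds for any network with a Gaussian readout: an informative private client can list-decode the network's output.

The matching rate concerns one layer, Gaussian noise and a known input law. The budget counts total download rather than peak memory, and we report no experiments. Matching rates for several nonlinear layers, and efficient list extraction, remain open.

## Appendix A. Proofs and Supporting Lemmas

In the lower bounds we condition on the public coins. All constants are uniform in their value.

### A. Mathematical Preliminaries

We use two published results.

*Gaussian mechanism* [22]. Suppose that replacing one record changes a vector by at most $\Delta$ in Euclidean norm. Adding $\mathcal N(0,\Delta^2\varepsilon^{-2}I)$ then gives $(\varepsilon^2/2)$-zero-concentrated privacy.

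*Van Trees inequality* [23]. Let $\Theta\in\mathbb R^N$ have independent coordinates with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. In a regular model with Fisher information $I(\Theta)$, every estimator satisfies

$$
\mathbb E\|\widehat\Theta-\Theta\|^2\ge\frac{N^2}{\mathbb E\operatorname{tr}I(\Theta)+\pi^2N/h^2}.\tag{7}
$$

We apply this to a fixed randomization of a Gaussian linear regression model, which is regular.

**Lemma 1 (Three elementary bounds).**

**(a)** *If $P$ is a complex polynomial of degree at most $4$ and $u\sim\mathcal N(0,I)$, then*

$$
|\mathbb E\,P(u)e^{\mathrm i\langle w,u\rangle}|\le4\|P\|_{L^2}\,e^{-\|w\|^2/4}.
$$

**(b)** *A uniform point on a sphere of radius $s$ in $\mathbb R^p$, $p\ge2$, lies in a given ball of radius $\delta<s$ with probability at most $(\delta/s)^{p-1}$.*

**(c)** *For any matrix $A$, integer $j\ge1$ and $v\sim\mathcal N(0,I)$, we have $\mathbb P\{\|Av\|<\delta_j(A)/2\}\le e^{-j/5}$.*

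*Proof.* (a) The degree-$k$ Hermite component of $e^{\mathrm i\langle w,u\rangle}$ has squared norm $e^{-\|w\|^2}\|w\|^{2k}/k!$. The sum over $k\le4$ is at most $16e^{-\|w\|^2/2}$. Apply Cauchy–Schwarz.

(b) Scale to $s=1$. The ball meets the sphere in a cap smaller than a hemisphere, whose base has radius at most $\delta$. On this cap, the component orthogonal to the axis has squared norm at most $\delta^2$. For a uniform point, that squared norm has a density on $[0,1]$ equal to $x^{(p-3)/2}$ times an increasing function. It is therefore at most $\delta^2$ with probability at most $\delta^{p-1}$.

(c) We may assume $T=\delta_j(A)^2>0$. Let $x_l=j\mu_l^2/T$, where $\mu_l$ are the singular values of $A$ in decreasing order. If $x_j\ge1$, the first $j$ factors of $\prod_l(1+x_l)$ are at least $2$. Otherwise $x_l\le1$ for $l>j$, and these terms sum to $j$. Since $1+x\ge2^x$ on $[0,1]$, the product is at least $2^j$ in both cases. Markov's inequality applied to $\exp(-j\|Av\|^2/2T)$ bounds the probability by $e^{j/8}2^{-j/2}\le e^{-j/5}$. ∎

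**Lemma 2 (Likelihood ratios).** *Let $P,P'$ be the laws of a client's conversation under neighboring datasets, at privacy level $\varepsilon\le1$. Then $X=dP'/dP$ satisfies $\mathbb E_P(X-1)^4\le C\varepsilon^4$.*

*Proof.* For $\alpha>1$, the Rényi bounds in the two directions give $\mathbb EX^{\pm\alpha}\le e^{\alpha(\alpha+1)\varepsilon^2/2}$. At $\alpha=4/\varepsilon$ this is at most $e^{10}$. By convexity, $|X-1|\le e^{|\ln X|}-1\le\varepsilon e^{|\ln X|/\varepsilon}$. Hence $\mathbb E(X-1)^4\le2e^{10}\varepsilon^4$. ∎

### B. List Decoding of One Statistic

Let $g:\mathbb R^m\times\mathbb R\to\mathbb R$ be measurable, and let $\zeta$ be a standard Cauchy variable independent of $u$. For $\phi\in\mathbb R^m$ and $\rho>0$, define

$$
\Gamma(\phi)=\frac1\sigma\,\mathbb E\big[g(u,\langle u,\phi\rangle+\sigma\xi)\,\xi u\big],\qquad
Q_\rho(\phi)^2=\mathbb E\,g(u,\langle u,\phi\rangle+\rho\zeta)^2 .
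$$

Call $\phi$ *admissible* if $Q_\rho(\phi)$ is finite. This does not depend on $\rho$, and it implies that $\Gamma(\phi)$ is well defined.

**Lemma 3 (List decoding).** *There is an absolute constant $C_1$ with the following property. For every $g$ and $R\ge\sigma$, there is a set $\mathcal L$ of at most $2^{4\log_2^2(2R/\sigma)}$ points such that every admissible $\phi$ with $\|\phi\|\le R$ satisfies*

$$
\operatorname{dist}(\phi,\mathcal L)\le\rho\quad\text{and}\quad\|\Gamma(\phi)\|\le C_1Q_\rho(\phi)/\rho
$$

*for some $\rho\in\{\sigma,2\sigma,4\sigma,\dots\}$.*

*Proof.* Let $S_\rho$ be the set of admissible $\phi$ with $\|\Gamma(\phi)\|>C_1Q_\rho(\phi)/\rho$.

**Step 1: packing at one scale.** Let $\rho\ge\sigma$. Suppose that $\phi_1,\dots,\phi_h\in S_\rho$ have pairwise distances in $[\rho/2,2\rho]$. We show that $h<(\rho/\sigma)^3$.

Relabel so that $\phi_1$ has the smallest value of $Q_\rho$. Put $e_j=\Gamma(\phi_j)/\|\Gamma(\phi_j)\|$ and $x_j=\phi_j-\phi_1$. Let $\chi$ be minus the derivative of the $\mathcal N(0,\sigma^2)$ density, and set

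$$
\Psi(u,t)=\frac1h\sum_j\langle e_j,u\rangle\,\chi(t-\langle x_j,u\rangle).
$$

By the definition of $\Gamma$ and Cauchy–Schwarz,

$$
\begin{aligned}
\frac{C_1Q_\rho(\phi_1)}\rho<\frac1h\sum_j\|\Gamma(\phi_j)\|
&=\mathbb E\int g(u,\langle u,\phi_1\rangle+t)\,\Psi(u,t)\,dt\\
&\le Q_\rho(\phi_1)\Big(\pi\rho\,\mathbb E\int\big(1+t^2/\rho^2\big)\Psi^2\,dt\Big)^{1/2}.
\end{aligned}\tag{8}
$$

In particular, $Q_\rho(\phi_1)>0$.

Take the Fourier transform in $t$. By Plancherel's theorem, the last integral equals $\frac1{2\pi}\int(|\widehat\Psi|^2+|\rho^{-1}\partial_\omega\widehat\Psi|^2)\,d\omega$. Both $\widehat\Psi$ and $\rho^{-1}\partial_\omega\widehat\Psi$ have the form

$$
\frac1h\sum_jP_{j,\omega}(u)\,e^{-\mathrm i\omega\langle x_j,u\rangle}.
$$

In the two cases, $P_{j,\omega}$ is respectively

$$
\langle e_j,u\rangle\,\widehat\chi(\omega)\qquad\text{and}\qquad\rho^{-1}\langle e_j,u\rangle\big(\widehat\chi\,'(\omega)-\mathrm i\langle x_j,u\rangle\widehat\chi(\omega)\big),
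$$

where $\widehat\chi(\omega)=-\mathrm i\omega e^{-\sigma^2\omega^2/2}$. These polynomials have degree at most $2$. Since $\|x_j\|\le2\rho$, they satisfy

$$
\|P_{j,\omega}\|_{L^4}\le C(|\omega|+\rho^{-1})e^{-\sigma^2\omega^2/4}.
$$

Expand the squares and take expectations over $u$. The diagonal terms contribute at most

$$
\frac Ch\int(|\omega|+\rho^{-1})^2e^{-\sigma^2\omega^2/2}\,d\omega\le\frac C{h\sigma^3}.
$$

For $j\ne j'$, apply Lemma 1(a) to $P_{j,\omega}\overline{P_{j',\omega}}$, using $\|x_j-x_{j'}\|\ge\rho/2$. The off-diagonal terms contribute at most

$$
C\int(|\omega|+\rho^{-1})^2e^{-\rho^2\omega^2/16}\,d\omega\le\frac C{\rho^3}.
$$

Thus (8) gives $C_1^2<C_0\big((\rho/\sigma)^3/h+1\big)$ for an absolute constant $C_0$. Choose $C_1^2=2C_0$. Then $h<(\rho/\sigma)^3$. Taking $h=1$ shows that $S_\sigma$ is empty.

**Step 2: descent through the scales.** Put $\rho_t=2^t\sigma$, and let $T$ be the least integer with $\rho_T\ge R$. Start with $\mathcal L_T=\{0\}$. For $t=T,\dots,1$ and each $x\in\mathcal L_t$, choose a maximal $\rho_t/2$-separated subset of

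$$
S_{\rho_t}\cap\{\phi:\|\phi-x\|\le\rho_t\}.
$$

Let $\mathcal L_{t-1}$ be the union of these subsets. Step 1 gives $|\mathcal L_{t-1}|\le8^t|\mathcal L_t|$. Hence $\mathcal L=\bigcup_t\mathcal L_t$ has at most $(T+1)8^{T(T+1)/2}\le2^{4T^2}$ points, and $T\le\log_2(2R/\sigma)$.

Given $\phi$, let $t\le T$ be the largest index with $\phi\notin S_{\rho_t}$. It exists because $S_\sigma$ is empty. Since $\phi\in S_{\rho_{t'}}$ for $t<t'\le T$, maximality and downward induction give $\operatorname{dist}(\phi,\mathcal L_t)\le\rho_t$. Take $\rho=\rho_t$. ∎

When $g$ depends measurably on a parameter, the construction makes finitely many choices from Borel sets. They can be made universally measurable by the Jankov–von Neumann selection theorem.

### C. Proofs for List Extraction

Let $\pi_i$ be the conversation of client $i$. Let $q_i(\pi_i\mid D)$ be the product of the conditional densities of its replies when its dataset is $D$. Privacy makes the laws for different datasets mutually absolutely continuous, so one fixed dataset provides a reference measure. For each fixed sequence of downloads, $q_i$ integrates to one.

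Given all datasets, the density of $\pi$ is $\prod_iq_i(\pi_i\mid D_i)$ times a factor that does not involve the data. This has two consequences.

First, given any initial part of the transcript, the datasets are independent. The posterior of $D_i$ depends only on client $i$'s part of it.

Second, integrating out the other parties shows that the view $\kappa_i=(D_i,\pi_i)$ has law

$$
P_\theta^{\otimes n_i}(dD_i)\;e(\pi_i)\;q_i(\pi_i\mid D_i).\tag{9}
$$

Here $e(\pi_i)\le1$ is the product of the conditional probabilities of the downloaded strings. It may depend on the server's knowledge and on $\theta$, but not on $D_i$.

**Lemma 4 (Additivity).** *We have $\mathbb E\big\|\mathbb E[\sum_i\sum_{z\in D_i}\psi(z)\mid\pi]\big\|^2=\sum_i\mathcal J_i$.*

*Proof.* Reveal the messages one at a time. The conditional expectation of $\sum_{z\in D_i}\psi(z)$ is a martingale that starts at zero. By the first consequence above, it changes only when client $i$ replies. The martingales of different clients therefore move at different steps and are orthogonal. ∎

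*Proof of Theorem 1.* Drop the client index, and write $D=(z_1,\dots,z_n)$. From now on $\pi$ is this client's conversation, which suffices to determine the posterior of $D$. The triangle inequality and Jensen's inequality give

$$
\sqrt{\mathcal J}\le\sum_{j=1}^n\Big(\mathbb E\big\|\mathbb E[\psi(z_j)\mid\pi,D_{-j}]\big\|^2\Big)^{1/2},\tag{10}
$$

where $D_{-j}$ denotes the other records.

Fix $j$, and let $D^{z}$ be $D$ with $z_j$ replaced by $z$. Define

$$
g_\kappa(z)=\frac{q(\pi\mid D^z)}{q(\pi\mid D)}-1 .
$$

This function is determined by the client's program and view. Let $\mathbb E_z$ average over a fresh record, and put

$$
F=\mathbb E_z[q(\pi\mid D^z)\psi(z)],\qquad H=\mathbb E_z\,q(\pi\mid D^z).
$$

Bayes' rule gives $\mathbb E[\psi(z_j)\mid\pi,D_{-j}]=F/H$. Since $\mathbb E_z\psi=0$, we also have $\mathbb E_z[g_\kappa\psi]=F/q(\pi\mid D)$. Given $(\pi,D_{-j})$, the record $z_j$ has density $q(\pi\mid D)/H$ with respect to $P_\theta$. Therefore

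$$
\mathbb E\big[q(\pi\mid D)^{-2}\mid\pi,D_{-j}\big]=H^{-1}\,\mathbb E_z\big[q(\pi\mid D^z)^{-1}\big]\ge H^{-2}.
$$

It follows that

$$
\mathbb E\big\|\mathbb E[\psi(z_j)\mid\pi,D_{-j}]\big\|^2\le\mathbb E_\kappa\big\|\mathbb E_z[g_\kappa\psi]\big\|^2.\tag{11}
$$

For each $v$, apply Lemma 3 to $(u,y)\mapsto g_\kappa(v,u,y)$ with radius $R(v)$. Let $\mathcal L_\kappa(v)$ be the union over $j$ of the resulting lists. It has the stated size. Write $\Gamma$ and $Q_\rho$ for the quantities of Lemma 3 at $\phi=\Phi_\theta(v)$.

We have $\mathbb E_z[g_\kappa\psi]=\mathbb E_v[J(v)^\top\Gamma]$. Testing against a unit vector and using Assumption 1 gives

$$
\|\mathbb E_z[g_\kappa\psi]\|^2\le\mathbb E_v\|\Gamma\|^2.\tag{12}
$$

For fixed $D$ and $z$, the quantity $g_\kappa(z)+1$ is the likelihood ratio of two neighboring datasets. Here the server and the other clients together form one strategy. Lemma 2 gives $\mathbb E[g_\kappa(z)^4\mid D]\le C\varepsilon^4$. The law over which $Q_\rho^2$ averages does not depend on $\kappa$, so Jensen's inequality yields

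$$
\mathbb E_{\kappa,v}\,Q_\rho^4\le C\varepsilon^4\qquad\text{for every }\rho .
$$

In particular, $\Phi_\theta(v)$ is almost surely admissible.

By Lemma 3 and Cauchy–Schwarz, with sums over $\rho\in\{\sigma,2\sigma,\dots\}$,

$$
\begin{aligned}
\mathbb E_{\kappa,v}\|\Gamma\|^2
&\le C_1^2\sum_\rho\rho^{-2}\,\mathbb E\big[Q_\rho^2\,\mathbf 1\{\operatorname{dist}(\Phi_\theta(v),\mathcal L_\kappa(v))\le\rho\}\big]\\
&\le C\varepsilon^2\Big(\sum_{\rho>\delta}\rho^{-2}+\sqrt{p(\delta)}\sum_{\rho\le\delta}\rho^{-2}\Big)
\le C\varepsilon^2\Big(\frac1{\delta^2}+\frac{\sqrt{p(\delta)}}{\sigma^2}\Big).
\end{aligned}
$$

Combining this with (10)–(12) proves (4). Averaging over the public coins preserves the bound, by concavity of the square root. ∎

*Proof of Corollary 1.* Let $C\ge1$ be the constant in (4), and take $\delta^2=2C\sigma^2/\gamma$. Then $\gamma/2\le C\sqrt{p_i(\delta)}$. ∎

### D. Proof of Theorem 2

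Assumption 1 holds with $R(v)=R\max(1,\|v\|)$, because $\mathbb E\|Hv\|^2\le\|H\|_F^2$ for every matrix $H$. With probability at least $1-\eta$ we have $\|v\|^2\le d/\eta$. In that case $\log_2(2R(v)/\sigma)\le4L$, so the list of Theorem 1 has at most $\Lambda=2^{65L^2}$ points. The assumption on $m$ gives

$$
\Lambda\,2^{-m/4}\le\eta.\tag{13}
$$

**Step 1: a fixed view.** Fix $\kappa$, and let

$$
p_\kappa(U)=\mathbb P_v\{\operatorname{dist}(UAv,\mathcal L_\kappa(v))\le\delta\}.
$$

Draw independent inputs $v_0,\dots,v_{k-1}$. Call step $l$ a *hit* if all three of the following hold:

1. $\operatorname{dist}\big(Av_l,\operatorname{span}(Av_0,\dots,Av_{l-1})\big)\ge s_l$;
2. $|\mathcal L_\kappa(v_l)|\le\Lambda$;
3. $\operatorname{dist}(UAv_l,\mathcal L_\kappa(v_l))\le\delta$.

We bound the probability of $k$ hits in two ways.

First fix $U$. By (5), each step is a hit with conditional probability at least $p_\kappa(U)-2\eta$, whatever the earlier inputs were. All steps are therefore hits with probability at least $(p_\kappa(U)-2\eta)_+^k$.

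Next fix inputs that satisfy conditions 1 and 2 at every step. Given $UAv_0,\dots,UAv_{l-1}$, the vector $UAv_l$ is uniform on a sphere of radius at least $s_l$, in an affine space of dimension $m-l$. By Lemma 1(b) and a union bound over the list, condition 3 has conditional probability at most $\Lambda(\delta/s_l)^{m-k}$.

Since $m-k\ge m/4$, comparing the two bounds and using (13) and (6) gives

$$
\mathbb E_U(p_\kappa(U)-2\eta)_+^k\le\big(\Lambda2^{-m/4}\big)^k\prod_{l<k}\Big(\frac{2\delta}{s_l}\Big)^{m/4}\le\eta^k\,2^{-B_i-2n_iL}.\tag{14}
$$

**Step 2: the actual view.** We dominate the law (9) of $\kappa$, for all $U$ at once, by a measure $\nu$ that does not depend on $U$. Replace $e(\pi_i)$ by $1$. Replace the conditional density of each label by its supremum over all means in $[-R\|u\|\|v\|,R\|u\|\|v\|]$.

The modified law of one record has mass

$$
1+\sqrt{2/\pi}\,R\,\mathbb E[\|u\|\|v\|]/\sigma\le1+R\sqrt N/\sigma\le2^{2L}.
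$$

There are at most $2^{B_i}$ download sequences, and $q_i$ integrates to one for each. Hence $\nu$ has total mass at most $2^{B_i+2n_iL}$.

Integrating (14) against $\nu$ gives $\mathbb E_{U,\kappa}(p_\kappa(U)-2\eta)_+^k\le\eta^k$. By Jensen's inequality, $\mathbb E_U\,p_i(\delta)\le3\eta$. Theorem 1 now yields

$$
\mathbb E_U\mathcal J_i\le Cn_i^2\varepsilon_i^2\big(\delta^{-2}+\sigma^{-2}\sqrt{3\eta}\big)\le Cn_i^2\varepsilon_i^2/\delta^2,
$$

because $\sigma^{-2}\sqrt\eta=\sigma^2/R^4\le\delta^{-2}$. ∎

### E. Proof of Theorem 3(a)

**Lemma 5 (Quantized SVD).** *For every $\delta>0$, the server can use at most $20\,\mathsf B(\delta)$ bits to describe a matrix $\widetilde W$ with $\|\widetilde W-W_0\|_F\le4\delta$.*

*Proof.* Let $r$ be the least integer with $\delta_r\le2\delta$. If $r=0$, take $\widetilde W=0$. Otherwise the first $r$ logarithms in (3) exceed $1$, so $mr\le\mathsf B(\delta)$.

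For $l\le r$, put $\beta_l=\min\{1,\delta/(\sqrt r\lambda_l)\}$. Round the left singular vector $e_l$ to a vector $\tilde e_l$ in $(\beta_l/\sqrt m)\mathbb Z^m$. Round the right singular vector $f_l$ to a vector $\tilde f_l$ in $(\beta_l/\sqrt d)\mathbb Z^d$. Use independent unbiased rounding to an adjacent grid point in every coordinate. Each vector moves by at most $\beta_l$.

The rank-one errors are independent and centered, so

$$
\mathbb E\Big\|\sum_{l\le r}\lambda_l\big(\tilde e_l\tilde f_l^\top-e_lf_l^\top\big)\Big\|_F^2\le\sum_{l\le r}\lambda_l^2\big((1+\beta_l^2)^2-1\big)\le3\delta^2 .
$$

Fix a rounding that attains this bound, and set $\widetilde W=\sum_{l\le r}\lambda_l\tilde e_l\tilde f_l^\top$. Its error is at most $(2+\sqrt3)\delta\le4\delta$.

Each rounded vector has norm at most $2$. By volume comparison, it has at most $(11/\beta_l)^m$ possible values. Also $\lambda_l^2\,l/2\le\delta_{\lfloor l/2\rfloor}^2$, so

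$$
\sum_{l\le r}\log_2\frac1{\beta_l}\le\sum_{l\le r}\Big(\log_2^+\frac{\delta_{\lfloor l/2\rfloor}}\delta+\frac12\log_2\frac{2r}l\Big)\le\frac{2\,\mathsf B(\delta)}m+2r .
$$

The total length is at most $4\,\mathsf B(\delta)+13mr\le17\,\mathsf B(\delta)$ bits. ∎

*Proof of Theorem 3(a).* Lemma 5 gives the download bound. Each $\Pi_iG_i(z)$ has norm at most $a^3\tau_i\sqrt{k_i}$. The client's average thus has sensitivity at most $2a^3\tau_i\sqrt{k_i}/n_i$, and the Gaussian mechanism gives privacy.

**Step 1: the mean maps are close to translations.** Let $W$ lie in the ball of radius $b$ around $W_0$. The residual $\varrho=u^\top(W-\widetilde W_i)v+\sigma\xi$ has $\mathbb E\varrho^2\le25\tau_i^2$. Hence $\mathbb P\{|\varrho|>a\tau_i\}\le25/a^2$.

For matrices $H,H'$ of unit Frobenius norm,

$$
\langle DM_i(W)[H],H'\rangle=\mathbb E\big[\mathbf 1\{|\varrho|\le a\tau_i\}\,(u^\top Hv)\,([u]_a^\top H'[v]_a)\big].
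$$

Without the indicator and the clipping, the right side would equal $\langle H,H'\rangle$.

Put $\beta=\mathbb E(\xi-[\xi]_a)^2$. The coordinates of $u$ and $v$ are independent and symmetric, so

$$
\|u^\top H'v-[u]_a^\top H'[v]_a\|_{L^2}\le2\sqrt\beta .
$$

Removing the clipping therefore changes the expectation by at most $2\sqrt\beta$. Since $\mathbb E(u^\top Hv)^4\le9$, removing the indicator then changes it by at most $3\cdot5/a$. For $a=40$, the sum of these errors is below $1/2$.

Thus $W\mapsto W-M_i(W)$ is $\tfrac12$-Lipschitz on the ball. The map in step 4 of the algorithm is a contraction. Comparing its fixed point with $W^*=\mathrm{Proj}(W^*)$ gives

$$
\|\widehat W-W^*\|_F\le2\Big\|\sum_iw_i\big(\widehat M_i-M_i(W^*)\big)\Big\|_F.\tag{15}
$$

**Step 2: variance.** The matrices $\widehat M_i$ are independent, and $\mathbb E\widehat M_i=M_i(W^*)$. By Step 1, $\|M_i(W^*)-M_i(W_0)\|_F\le3b/2$. Adding the variances due to entry selection, sampling and privacy noise gives

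$$
\mathbb E\|\widehat M_i-M_i(W^*)\|_F^2\le\frac{9Nb^2}{4k_i}+\frac{N^2a^6\tau_i^2}{k_i}\Big(\frac1{n_i}+\frac{4k_i}{n_i^2\varepsilon_i^2}\Big)\le\frac{CN^2\tau_i^2}{n_i^2\varepsilon_i^2}.
$$

The last step uses $k_i\ge n_i\varepsilon_i^2$, $n_i\le N$ and $b\le\tau_i$.

With the chosen weights, (15) gives mean squared error at most $CN^2/\sum_i(n_i^2\varepsilon_i^2/\tau_i^2)$. The error is also at most $4b^2$, since $\widehat W$ and $W^*$ lie in the same ball. ∎

### F. Proofs of Theorem 3(b) and Corollary 2

*Proof of Theorem 3(b).* Fix a matrix $A_0$ with singular values $\lambda_l$. Let $A_1$ have the same singular vectors and singular values $\lambda_l+b/(2\sqrt d)$. Then $\|A_1-A_0\|_F=b/2$. Let $\delta_l'$, $\mathsf B'$ and $\mathsf d'$ be the residuals and functions of Section III-B for $A_1$.

Let $U$ be Haar distributed. Let $\Theta$ be independent of $U$, with the prior of (7) and $h=b/(16\sqrt N)$, so that $\|\Theta\|_F\le b/16$. Set

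$$
W_0=UA_0,\qquad W^*=U(A_1+\Theta).
$$

This pair is allowed in the definition of $\mathcal R^*$. We reveal $U$ to the server, which can only help it.

**Step 1: the target distortion.** Put $t_i=\mathsf d'(32B_i^+)$. Since $\delta_l'\ge\delta_l$, we have $t_i\ge\mathsf d(32B_i^+)$.

For $l\le3d/4$ we have $\delta_l'\ge b/4$, so $\mathsf B'(b/8)\ge N/2$. Hence $t_i\ge b/8$ whenever $B_i^+\le N/64$. Under either hypothesis of the theorem, it follows that

$$
b\le\max(\sigma,8t_i),\qquad \sigma^2+t_i^2\ge c\big(\sigma^2+b^2+\mathsf d(32B_i^+)^2\big).\tag{16}
$$

**Step 2: information of one client.** Fix $\Theta$ and put $A=A_1+\Theta$, so that $\|A\|_F\le R$. We claim that

$$
\mathbb E_U\mathcal J_i\le\frac{Cn_i^2\varepsilon_i^2}{\sigma^2+t_i^2}.\tag{17}
$$

If $t_i<8\sigma$, this follows from Theorem 1 with $\delta=\sigma$.

Otherwise put $\delta=t_i/8\in[\sigma,R]$ and $j=\lceil14L\rceil$. Then $e^{-j/5}\le\eta=(\sigma/R)^4$ and $j\le15L$. Let $k^*$ be the number of $l\ge0$ with $\delta'_{l+j}>t_i$. Each of the first $j$ logarithms in $\mathsf B'(t_i)$ is at most $L$, so

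$$
m\sum_{l<k^*}\log_2\frac{\delta'_{l+j}}{t_i}\ge32B_i^+-15mL^2\ge16B_i^+ .\tag{18}
$$

In particular, $1\le k^*\le m$. Take $k=\lceil k^*/2\rceil$ and $s_l=\delta'_{l+j}/4$ for $l<k$. Then $s_l/(2\delta)=\delta'_{l+j}/t_i>1$. The terms of (18) are nonincreasing, so

$$
\frac m4\sum_{l<k}\log_2\frac{s_l}{2\delta}\ge2B_i^+\ge B_i+2n_iL .
$$

This is (6).

To verify (5), let $\dim S\le l<k$, and let $P$ project onto $S^\perp$. The matrix $A-PA$ has rank at most $l$. Also $\|\Theta\|_F\le t_i/2$, by (16) and $t_i\ge8\sigma$. Therefore

$$
\delta_j(PA)\ge\delta_{l+j}(A)\ge\delta'_{l+j}-\|\Theta\|_F\ge\delta'_{l+j}/2=2s_l .
$$

Lemma 1(c) applied to $PA$ gives (5). Theorem 2 now gives (17).

**Step 3: estimation.** For fixed $U$, the server's strategy does not depend on $\Theta$, and $\Theta\mapsto W^*$ is an isometry. By Lemma 4, the Fisher information about $\Theta$ has trace $\sum_i\mathcal J_i$. Apply (7) for each $U$, average over $U$ using the convexity of $1/x$, and insert (17):

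$$
\mathcal R^*\ge\frac{N^2}{C\sum_in_i^2\varepsilon_i^2/(\sigma^2+t_i^2)+256\pi^2N^2/b^2}.
$$

By (16), this is at least $c\,\mathcal E(32B_1^+,\dots,32B_K^+)$. ∎

*Proof of Corollary 2.* Constants in this proof may depend on $\alpha$. The hypotheses give $n_i\le N$, $r_i\ge1$ and $B_i^+\le2B_i\le N/64$. Both parts of Theorem 3 therefore apply.

We have $\delta_l\le C_2(l+1)^{1/2-\alpha}$ for all $l$, and $\delta_l\ge c(l+1)^{1/2-\alpha}$ for $l\le d/2$.

For an integer $r<d$, (3) gives $\mathsf B(\delta_r/2)\ge mr$, so $\mathsf d(mr)\ge\delta_r/2$. Hence

$$
\mathsf d(32B_i^+)\ge\delta_{64r_i}/2\ge c\,\delta_{r_i}.
$$

In the other direction, for every integer $r\ge1$,

$$
\mathsf B(C_2r^{1/2-\alpha})\le m(\alpha-\tfrac12)\sum_{l=1}^r\log_2(r/l)\le Cmr .
$$

Together with $\mathsf d\le\delta_0\le C_2$, this gives $\mathsf d(B_i/20)\le Cr_i^{1/2-\alpha}\le C\delta_{r_i}$. Substituting both estimates into Theorem 3 completes the proof. ∎
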